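\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tsum}{{\textstyle\sum}}

\title{Normal sequences, products of projections\\ and least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fix $m\ge2$, and let $w$ be a normal sequence in the letters $1,\dots,m$. We prove that
$\|P_{w_n}\cdots P_{w_1}-(\frac1m\sum_iP_i)^n\|\to0$,
uniformly over all Hilbert spaces and all $m$-tuples of orthogonal projections. The same holds for positive contractions, and in that form the property characterizes normal sequences. There is a corresponding theorem for every ergodic measure that charges each letter. For closed affine subspaces, we also give periodic orders, depending only on $m$ and $\eps$, such that the barycenter of every cycle of projections solves the least squares problem up to a factor $1+\eps$. The uniformity comes from a minimax theorem, and we obtain no rates for these limits.
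\end{abstract}

\section{Introduction}\label{Intro}

Let $m\ge2$, and let $P_1,\dots,P_m$ be the projections of a Hilbert space $H$ onto nonempty closed convex sets $C_1,\dots,C_m$. If $u=u_1\cdots u_n$ is a word in the alphabet $[m]:=\{1,\dots,m\}$, we call $(z_1,\dots,z_n)$ a {\em $u$-cycle} if
\[
z_k=P_{u_k}z_{k-1}\quad(1\le k\le n),\qquad z_0:=z_n.
\]
The word $12\cdots m$ gives the cycles of the {\em geometry conjecture} of \cite{BBL}. That conjecture was proved in \cite{ABRW}. Simons \cite{Simons} then derived it from two ingredients, an identity valid for every linear isometry and a minimax theorem.

The geometry conjecture describes the cycles, but it does not relate them to the minimizers of
\[
F(x):=\tsum_{i}\|x-P_ix\|^2,
\]
which are the fixed points of the average $\frac1m\sum_iP_i$. In fact, for $m\ge3$ the cycles have no variational characterization \cite{BCC}. The usual way to make a product of projections resemble their average is to shorten every step by a factor that tends to $0$; see \cite{CEG,BCC2}. We show that, for linear and affine subspaces, it is enough to change the order of the steps. One order works for all subspaces at once.

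A sequence $w\in[m]^{\mathbb N}$ is {\em normal} if every word of length $\ell$ occurs in it with limiting frequency $m^{-\ell}$. Almost every sequence is normal, and so is Champernowne's. Our main result implies that, for every normal $w$,
\begin{equation}\label{Main}
\sup\Big\|P_{w_n}\cdots P_{w_1}-\Big(\frac{P_1+\dots+P_m}m\Big)^{n}\Big\|\longrightarrow0\qquad(n\to\infty),
\end{equation}
where the supremum is over {\em all} Hilbert spaces and {\em all} $m$-tuples of orthogonal projections. (See Theorem~\ref{MainThm}.) The subspaces in \eqref{Main} may be chosen after $w$ and $n$, and neither operator need be close to its limit. If the supremum is extended to positive contractions, then \eqref{Main} holds if, and only if, $w$ is normal. (See Theorem~\ref{Converse}.)

For fixed subspaces, the products converge strongly when the order is cyclic \cite{Halperin} or has bounded gaps \cite{Sakai}, and for almost every order \cite{Melo}, but not for every order \cite{KM}. For a uniformly random order, the second operator in \eqref{Main} is the expectation of the first. The general norm concentration bounds for products of random matrices in \cite{HNTW} depend on the dimension, and are useful when the factors are close to their means. We know of no earlier form of \eqref{Main}, even for almost every $w$.

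The cyclic order can be slower than the random order of \cite{SV} by a factor of order $m^2$ \cite{SunYe}. See \cite{GM,Kwon} for comparisons of this kind for Gibbs samplers, whose steps are orthogonal projections in an $L^2$ space. Corollary~\ref{Rate} shows that a single, longer period reduces the factor to $1+\eps$ for all problems whose spectral gap is small enough in terms of $m$ and $\eps$.

Section~\ref{Words} attaches some operators to a word. It also shows how the minimax theorem used in \cite{Simons} converts an estimate at one vector into a uniform estimate in norm. Convexity is used in a similar way to construct quasicentral approximate units \cite{Arveson}.

In Section~\ref{Shifts}, an ergodic shift takes the place of the $m$th root of the identity in \cite{Simons}. We extend the isometry identity to this setting, and use it to construct an approximate {\em corrector}. The method of correctors comes from homogenization theory \cite{JKO}. The point here is that one corrector serves all Hilbert spaces and all operators.

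Section~\ref{Products} contains the proof of the main result, and Section~\ref{ConvSec} contains its converse.

In Section~\ref{Cycles} we return to cycles. For closed affine subspaces and certain explicit long words, we prove that the barycenter of every cycle minimizes $F$ up to a factor $1+\eps$. (See Theorem~\ref{LS}.)

Throughout, $m$ is fixed and the scalars are real. We do not estimate the speed of convergence in \eqref{Main} or the lengths of the periods, and we make no claim for general convex sets.

\section{The operators attached to a word}\label{Words}

A {\em system} is an $m$-tuple of self-adjoint operators $0\le T_i\le I$ on a Hilbert space $H$. For a word $u=u_1\cdots u_\ell$, we write $|u|:=\ell$ and $T_u:=T_{u_\ell}\cdots T_{u_1}$, and $\bar u$ is the reversed word.

A {\em model} consists of a Hilbert space $X$, mutually orthogonal projections $\Pi_1,\dots,\Pi_m$ on $X$ with sum $I$, and a bounded self-adjoint operator $\Gamma\ge0$ with $\|\Pi_i\Gamma\Pi_i\|\le1$ for all $i$. We put $[c]:=\bra{\Gamma c}c^{1/2}$. The Cauchy--Schwarz inequality gives $\|\Pi_i\Gamma\Pi_k\|\le1$ and $\|\Gamma\|\le m$.

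Every system has a model. Take $X:=H^m$ with its coordinate projections, and let
\[
Dx:=\big((I-T_1)^{1/2}x,\dots,(I-T_m)^{1/2}x\big),\qquad\Gamma:=DD^*.
\]
Then $T_i=I-D^*\Pi_iD$ and $[c]=\|D^*c\|$.

Let $\mathcal P$ be the algebra of real polynomials in noncommuting self-adjoint symbols $\Pi_1,\dots,\Pi_m,\Gamma$. Each element of $\mathcal P$ acts in every model, and its norm has a bound that does not depend on the model.

The {\em steps generated by $u$ from $c\in X$} are the vectors $j_1,\dots,j_\ell$ defined by
\begin{equation}\label{Steps}
\phi_0:=c,\qquad j_k:=\Pi_{u_k}\phi_{k-1},\qquad\phi_k:=\phi_{k-1}-\Gamma j_k.
\end{equation}
Their sum is $J_uc$, where
\[
J_u:=\sum_{r\ge1}\ \sum_{k_1<\dots<k_r}(-1)^{r-1}\,\Pi_{u_{k_r}}\Gamma\cdots\Gamma\,\Pi_{u_{k_1}}\in\mathcal P.
\]
In particular, $J_u^*=J_{\bar u}$. Let $\En_u(c):=2\bra{J_uc}c-[J_uc]^2$.

\begin{lemma}\label{WordLem}
Let $|u|=\ell$ and $c\in X$.
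\par\noindent{\rm(a)}\enspace $\En_u(c)\ge\sum_k\|j_k\|^2$.
\par\noindent{\rm(b)}\enspace $\|J_uc\|^2\le\ell\,\En_u(c)$, \ $\En_u(c)\le4\ell\|c\|^2$ \ and \ $[J_uc]^2\le\ell\|c\|^2$.
\par\noindent{\rm(c)}\enspace If every letter occurs among $u_1,\dots,u_g$, then $\|c\|^2\le mg\,\En_u(c)$.
\par\noindent{\rm(d)}\enspace For a system, $T_u=I-D^*J_uD$. Hence, for $x\in H$,
\[
\|x\|^2-\|T_ux\|^2=\En_u(Dx)\quad\hbox{and}\quad\|T_ux-x\|^2\le\ell\|Dx\|^2.
\]
\end{lemma}

\begin{proof}
Since $c=\phi_{k-1}+\Gamma\sum_{l<k}j_l$, we have $\bra{j_k}c=\|j_k\|^2+\sum_{l<k}\bra{\Gamma j_l}{j_k}$. Summing over $k$ gives $\En_u(c)=\sum_k(2\|j_k\|^2-[j_k]^2)$. As $[j_k]\le\|j_k\|$, this proves (a).

The first inequality in (b) follows from (a). The other two follow from
\[
\En_u(c)+[J_uc]^2=2\bra{J_uc}c\le2\sqrt{\ell\,\En_u(c)}\,\|c\|.
\]
If $u_k=i$ and $k\le g$, then $\Pi_ic=j_k+\sum_{l<k}\Pi_i\Gamma j_l$, so $\|\Pi_ic\|^2\le g\,\En_u(c)$. This gives (c). Finally, if $c=Dx$, induction shows that $T_{u_1\cdots u_k}x=x-D^*(j_1+\dots+j_k)$, which gives (d).
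\end{proof}

We shall need a version of (c) that tolerates errors.

\begin{lemma}\label{Perturb}
Suppose that every letter occurs among $u_1,\dots,u_g$, and let $\kappa:=mg$. If $\varphi,\sigma,\rho\in X$ and $\xi:=J_u(\varphi-\sigma)-\rho$, then
\[
2\bra\xi\varphi-[\xi]^2\ge\tfrac1{4\kappa}\|\varphi\|^2-3|u|\,\|\sigma\|^2-2\bra\rho{\varphi-\Gamma\xi}.
\]
\end{lemma}

\begin{proof}
Let $\gamma:=\varphi-\sigma$. The left side equals
\[
\En_u(\gamma)+2\bra{J_u\gamma}\sigma-2\bra\rho{\varphi-\Gamma\xi}+[\rho]^2.
\]
By Lemma~\ref{WordLem}(b), $2|\bra{J_u\gamma}\sigma|\le\frac12\En_u(\gamma)+2|u|\|\sigma\|^2$. By Lemma~\ref{WordLem}(c), $\frac12\En_u(\gamma)\ge\frac1{4\kappa}\|\varphi\|^2-\frac1{2\kappa}\|\sigma\|^2$.
\end{proof}

The next statement is, after a change of sign, a special case of \cite[Theorem 3.2]{HBM}, which is also \cite[Theorem 5]{Simons}.

\begin{theorem}\label{MMT}
Let $\mathcal K$ be a nonempty convex set, and $\mathcal S$ a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi\colon\mathcal K\times\mathcal S\to\RR$ is convex on $\mathcal K$, and affine and continuous on $\mathcal S$, then $\inf_{\mathcal K}\max_{\mathcal S}\Phi=\max_{\mathcal S}\inf_{\mathcal K}\Phi$.
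\end{theorem}

A vector $c$ in a model is {\em cyclic} if $\mathcal Pc$ is dense in $X$. In that case $X$ is separable.

\begin{lemma}\label{Uniform}
Let $\mathcal K$ be a nonempty convex set. For $\Theta\in\mathcal K$, let $Q_\Theta\in\mathcal P$ be self-adjoint and positive in every model. Suppose that, for every model with a cyclic unit vector $c$, the function $\Theta\mapsto\bra{Q_\Theta c}c$ is convex and has infimum $0$. Then, for each $\eta>0$, there is $\Theta\in\mathcal K$ such that $\|Q_\Theta\|\le\eta^2$ in every model.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of functionals $f(a)=\bra{ac}c$ on $\mathcal P$, where $c$ is a unit vector in some model. The closure of $\mathcal Pc$ is itself a model, so we can always take $c$ to be cyclic. Direct sums of models show that $\mathcal S$ is convex. It is also pointwise bounded.

Let $f$ be in the pointwise closure of $\mathcal S$. Then $(a,b)\mapsto f(b^*a)$ is a semi-inner product on $\mathcal P$. Let $X$ be the associated Hilbert space, and let the generators act by left multiplication. The boundedness and symmetry of these operators, and the conditions defining a model, are all expressed by non-strict linear inequalities between values of $f$. These hold on $\mathcal S$, and so they hold for $f$. Thus $X$ is a model, and the class of $1$ represents $f$.

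It follows that $\mathcal S$ is compact in the topology of pointwise convergence. Now apply Theorem~\ref{MMT} to $\Phi(\Theta,f):=f(Q_\Theta)$.
\end{proof}

\section{Results for ergodic shifts}\label{Shifts}

Let $R$ be an invertible, ergodic, measure-preserving map of a probability space. Let $\Omega_0$ have positive measure, and let $\tau$ be the first return time to $\Omega_0$. We use the theorems of Kakutani and Kac (see \cite[Chapter 2]{Petersen}): the map $R^\tau$ preserves the measure on $\Omega_0$ and is ergodic, and
\begin{equation}\label{Kac}
\int_{\Omega_0}\sum_{0\le s<\tau}f\circ R^s=\EE f
\end{equation}
whenever $f$ is nonnegative or integrable.

The identity of \cite[Theorem 3(b)]{Simons}, applied to the isometry $\chi\mapsto\chi\circ R$, says that $\EE\bra{\chi-\chi\circ R}{\chi+\chi\circ R}=0$ for square integrable $\chi$. We need a substitute in which the role of $\chi$ is played by $\Gamma^{-1/2}\phi$, which may not exist.

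\begin{lemma}\label{Isometry}
Let $X$ be a separable model. Let $\phi$ and $\xi$ be measurable $X$-valued functions such that $\xi$ is integrable, $\EE\xi=0$ and $\phi\circ R=\phi-\Gamma\xi$. If the negative part of $f:=2\bra\xi\phi-[\xi]^2$ is integrable, then $\EE f=0$.
\end{lemma}

\begin{proof}
The projection of $\phi$ onto $\ker\Gamma$ is invariant, and so it is a constant $r$. Choose a set $\Omega_0$ of positive measure on which $\phi$ is bounded. On $\Omega_0$, put
\[
\Xi:=\sum_{0\le s<\tau}\xi\circ R^s,\qquad\phi':=\phi\circ R^\tau=\phi-\Gamma\Xi.
\]
Then $\phi'$ is bounded, $\Xi$ is integrable with integral $0$, and
\[
\sum_{0\le s<\tau}f\circ R^s=2\bra\Xi\phi-[\Xi]^2=\bra\Xi{\phi+\phi'}.
\]
For $t>0$, the function
\[
\bra{\Gamma(\Gamma+t)^{-1}\Xi}{\phi+\phi'}=\bra{(\Gamma+t)^{-1}\phi}\phi-\bra{(\Gamma+t)^{-1}\phi'}{\phi'}
\]
has integral $0$ over $\Omega_0$. As $t\to0$, the contractions $\Gamma(\Gamma+t)^{-1}$ tend strongly to the projection onto $(\ker\Gamma)^\perp$. By dominated convergence, $\int_{\Omega_0}\bra\Xi{\phi+\phi'-2r}=0$. The result now follows from \eqref{Kac}.
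\end{proof}

From now on, $\mu$ is a shift-invariant ergodic probability measure on $[m]^{\ZZ}$. We write $\mu(v)$ for the probability that $\omega_1\cdots\omega_{|v|}=v$, and {\em we assume that $\mu(i)>0$ for every letter $i$}.

Let $u^\circ$ be a shortest word that contains every letter and satisfies $p:=\mu(u^\circ)>0$. There is such a word, by the ergodic theorem. Put
\[
g:=|u^\circ|,\qquad\kappa:=mg.
\]
By minimality, the first letter of $u^\circ$ does not occur in it again. Thus two occurrences of $u^\circ$ never overlap. A {\em return word} is a word that begins with $u^\circ$ and contains no other occurrence of $u^\circ$.

Condition $\mu$ on an occurrence of $u^\circ$ starting at position $1$, and cut the sequence before each occurrence of $u^\circ$. This gives a stationary ergodic sequence $(b_s)_{s\in\ZZ}$ of return words, whose shift we denote by $\theta$. The event $(b_1,\dots,b_k)=(\beta_1,\dots,\beta_k)$ has probability $\mu(\beta_1\cdots\beta_ku^\circ)/p$, and $\EE|b_1|=1/p$. In the rest of this section, $\EE$ refers to this sequence.

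A function is {\em local} if it depends on finitely many coordinates and takes finitely many values. A {\em triple} $(\Psi,G,A)$ consists of a local $\mathcal P$-valued function $\Psi$ with $\EE\Psi=0$, a local $\mathcal P$-valued function $G$ that vanishes when $|b_1|$ is large, and an element $A$ of $\mathcal P$. Its {\em residuals} are the local functions
\begin{equation}\label{VW}
V:=\Psi\circ\theta-\Psi+J_{b_1}G-A,\qquad W:=I+\Gamma\Psi-G.
\end{equation}
We put $Q:=V^*V+|b_1|W^*W$, so that $\EE Q\in\mathcal P$. We can now construct the corrector.

\begin{lemma}\label{Corrector}
For each $\eta>0$, there is a triple such that $\EE V=0$ and $\|\EE Q\|\le\eta^2$ in every model.
\end{lemma}

\begin{proof}
Fix a model with a cyclic unit vector $c$. Let $(\psi,\gamma,a)$ range over the objects defined like triples, but with values in $X$. The pairs
\[
\big(\psi\circ\theta-\psi+J_{b_1}\gamma-a,\ \ |b_1|^{1/2}(c+\Gamma\psi-\gamma)\big)
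\]
form an affine subspace of $L^2(X)\oplus L^2(X)$. Let $(\phi,\zeta)$ be the element of least norm in its closure. It is orthogonal to all differences of pairs.

Varying $a$ gives $\EE\phi=0$. Varying $\gamma$ gives $J_{b_1}^*\phi=|b_1|^{1/2}\zeta$ almost everywhere. This function is therefore integrable; let $h$ be its mean. Varying $\psi$ shows that $\phi\circ\theta^{-1}-\phi+\Gamma J_{b_1}^*\phi$ is constant, and the constant must be $\Gamma h$. Thus
\[
\phi\circ\theta^{-1}=\phi-\Gamma\xi,\qquad\hbox{where }\xi:=J_{\bar b_1}\phi-h.
\]
Here $\EE\xi=0$, and
\[
2\bra\xi\phi-[\xi]^2=\En_{\bar b_1}(\phi)-2\bra h\phi+2\bra{\Gamma h}{J_{\bar b_1}\phi}-[h]^2.
\]
The first term on the right is nonnegative, and the others are integrable. Lemma~\ref{Isometry}, with $R=\theta^{-1}$, gives $\EE\,\En_{\bar b_1}(\phi)+[h]^2=0$. By Lemma~\ref{WordLem}(b), $J_{\bar b_1}\phi=0$. Hence $\zeta=0$ and $\xi=0$. So $\phi$ is invariant with mean $0$, that is, $\phi=0$.

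We have shown that there are pairs of arbitrarily small norm. Approximate the finitely many nonzero values of $\psi$, $\gamma$ and $a$ by vectors in $\mathcal Pc$, and then subtract from $\psi$ its mean. We see that the infimum of $\bra{(\EE Q)c}c$ over all triples is $0$. This quantity is convex in the triple, so Lemma~\ref{Uniform} gives a triple with $\|\EE Q\|\le\eta^2$ in every model. Finally, replacing $A$ by $A+\EE V$ makes $\EE V=0$ and can only decrease $\EE Q$.
\end{proof}

Fix $0<\eta\le1/(12\kappa)$ and a triple as in Lemma~\ref{Corrector}. Below, $C$ denotes constants that depend only on $\mu$ and this triple, and {\em not on the system}. For any system, define
\[
S:=I-D^*AD.
\]
We shall see that $S$ represents the effect of one typical return word.

\begin{lemma}\label{Slem}
For every system,
\begin{equation}\label{Coercive}
\|Dy\|^2\le16\kappa\,(\|y\|^2-\|Sy\|^2)\qquad(y\in H).
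\end{equation}
If $\|x\|\le1$ and $c_s:=DS^sx$, then
\begin{equation}\label{Sums}
\sum_{s\ge0}\|c_s\|^2\le16\kappa,\quad\sum_{s\ge0}\|c_s-c_{s+1}\|^2\le C\|Dx\|^2,\quad\sum_{s\ge0}s^2\|c_s-c_{s+1}\|^2\le C.
\end{equation}
Furthermore, for $s\ge1$,
\begin{equation}\label{Decay}
\|S^s-S^{s+1}\|\le C/s,\qquad\|DS^s\|^2\le C/s,\qquad\|S^sD^*\|^2\le C/s.
\end{equation}
\end{lemma}

\begin{proof}
Let $c\in X$. Put $\psi:=\Psi c$, $a:=Ac$, $\rho:=Vc$, $\sigma:=Wc$, $\varphi:=c+\Gamma\psi$ and $\xi:=J_{b_1}(\varphi-\sigma)-\rho$. By \eqref{VW}, $\psi\circ\theta=\psi-(\xi-a)$, and so $\EE\xi=a$. Since $\EE[\psi\circ\theta]^2=\EE[\psi]^2$,
\[
2\,\EE\bra{\xi-a}{\Gamma\psi}=\EE[\xi-a]^2=\EE[\xi]^2-[a]^2.
\]
As $\EE\psi=0$, this can be written
\[
2\bra ac-[a]^2=\EE\big(2\bra\xi\varphi-[\xi]^2\big).
\]
Now $\varphi-\Gamma\xi=\varphi\circ\theta-\Gamma a$ and $\EE\rho=0$. Consequently,
\[
2\,\EE\bra\rho{\varphi-\Gamma\xi}=2\,\EE\bra\rho{\varphi\circ\theta}\le8\kappa\,\EE\|\rho\|^2+\tfrac1{8\kappa}\EE\|\varphi\|^2.
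\]
Since $\EE\varphi=c$, Lemma~\ref{Perturb} gives
\[
2\bra ac-[a]^2\ge\tfrac1{8\kappa}\EE\|\varphi\|^2-8\kappa\eta^2\|c\|^2\ge\tfrac1{16\kappa}\|c\|^2.
\]
For $c=Dy$, this is \eqref{Coercive}. In particular, $\|S\|\le1$.

Let $v_s:=(S^s-S^{s+1})x=D^*Ac_s$, so that $v_{s+1}=Sv_s$ and $Dv_s=c_s-c_{s+1}$. The first two inequalities in \eqref{Sums} follow by summing \eqref{Coercive} along $(S^sx)$ and along $(v_s)$. Next, $\|v_s\|^2=\bra{Ac_s}{Dv_s}$, and so \eqref{Coercive} and summation by parts give
\[
\sum_{s\le N}s^2\|Dv_s\|^2\le32\kappa\sum_{s\le N}s\|v_s\|^2\le C\Big(\sum_{s\le N}s^2\|Dv_s\|^2\Big)^{1/2}.
\]
Both sums are therefore bounded by a constant, which completes the proof of \eqref{Sums}. As $\|v_s\|$ is nonincreasing, we also get $\|v_s\|\le C/s$. Finally, \eqref{Coercive} implies that $\|Dy\|^2\le32\kappa\bra{(I-S)y}y$. Take $y=S^sx$ and $y=(S^*)^sx$ to obtain the rest of \eqref{Decay}.
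\end{proof}

\section{Long products}\label{Products}

For $w\in[m]^{\mathbb N}$, let $w|n:=w_1\cdots w_n$. Let $\#_v(u)$ be the number of occurrences of $v$ in $u$ as a block of consecutive letters. We say that $w$ is {\em $(L,\delta)$-generic} if
\[
\limsup_{n\to\infty}\Big|\frac{\#_v(w|n)}n-\mu(v)\Big|\le\delta\qquad\hbox{whenever }|v|\le L,
\]
and that $w$ is {\em generic} if this holds for all $L$ and $\delta>0$. By the ergodic theorem, $\mu$-almost every sequence is generic. For the uniform product measure, generic means normal.

We always take $L\ge g$ and $\delta\le p/8$. An $(L,\delta)$-generic $w$ can then be written as $w=w^\circ b_1b_2\cdots$, where $w^\circ$ does not contain $u^\circ$ and the $b_s$ are return words. Put $b_s:=u^\circ$ for $s\le0$, and $k_N:=|w^\circ b_1\cdots b_N|$. For a function $f$ of a sequence of return words, $f_s$ denotes the value of $f\circ\theta^s$ at this particular sequence. Constants $C_w$ may depend on $w$, but not on the system.

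\begin{lemma}\label{Averages}
Let $f$ be a real local function, or the product of one with $|b_1|$, and let $\alpha>0$. If $L$ is large enough and $\delta$ is small enough, then every $(L,\delta)$-generic $w$ satisfies
\[
\limsup_{N\to\infty}\Big|\frac1N\sum_{0\le s<N}f_s-\EE f\Big|<\alpha.
\]
\end{lemma}

\begin{proof}
Since $N=\#_{u^\circ}(w|k_N)$,
\begin{equation}\label{kN}
\hbox{all limit points of $N/k_N$ lie in }[p-\delta,p+\delta].
\end{equation}
This deals with $f=|b_1|$. A given string $\beta_1,\dots,\beta_k$ of return words occurs $\#_{\beta_1\cdots\beta_ku^\circ}(w|k_N)+O(1)$ times in $b_1,\dots,b_N$. This deals with the indicator of such a string. Finitely many strings of a given length carry almost all of the probability, so the result holds for local $f$. In the remaining case, replace $|b_1|$ by $\min(|b_1|,t)$ with $t$ large. The error is at most a constant times $|b_1|-\min(|b_1|,t)$. This function has small expectation, and its averages are controlled by the cases already proved.
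\end{proof}

The next proof uses the hole-filling device of Widman \cite{Widman}.

\begin{lemma}\label{Layer}
If $w$ is $(L,\delta)$-generic, then $\|T_{w|n}D^*\|\to0$ as $n\to\infty$, uniformly over all systems.
\end{lemma}

\begin{proof}
Let $\|z\|\le1$. For $0\le k\le n$, put
\[
z_k:=T_{w_{k+1}}\cdots T_{w_n}z,\qquad E_k:=\|z_k\|^2-\|z_0\|^2.
\]
We must show that $Dz_0=DT_{w|n}^*z$ is small. The numbers $E_k$ are nondecreasing and lie in $[0,1]$. By Lemma~\ref{WordLem}(b,d), $E_k\le4k\|Dz_k\|^2$. If an occurrence of $u^\circ$ ends at position $k$, then Lemma~\ref{WordLem}(c,d) gives
\begin{equation}\label{Good}
\|Dz_k\|^2\le\kappa(E_k-E_{k-g}).
\end{equation}
For $\ell\ge\ell_0(w)$, the interval $(\ell,2\ell]$ contains at least $p\ell/2$ occurrences of $u^\circ$, and they are disjoint. If $2\ell\le n$, one of them therefore ends at a position $k$ with
\[
E_\ell\le E_k\le8\ell\,\|Dz_k\|^2\le\frac{16\kappa}p(E_{2\ell}-E_\ell).
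\]
Thus $E_\ell\le\frac{16\kappa}{16\kappa+p}E_{2\ell}$. Iterating this, we see that $E_k\to0$ as $n\to\infty$ for each fixed $k$, uniformly in $z$ and in the system. Let $k$ be the end of the first occurrence of $u^\circ$. Then $Dz_k\to0$ uniformly, by \eqref{Good}, and $\|Dz_0\|\le C_w\|Dz_k\|$, by Lemma~\ref{WordLem}(d).
\end{proof}

\begin{lemma}\label{Core}
For each $\eps>0$, there are $L$ and $\delta>0$ with the following property. If $w$ and $w'$ are $(L,\delta)$-generic, $n_k\to\infty$ and $n'_k/n_k\to1$, then
\[
\limsup_{k\to\infty}\ \sup_{\rm systems}\|T_{w|n_k}-T_{w'|n'_k}\|\le\eps.
\]
\end{lemma}

\begin{proof}
Fix $\eta\le\min(1/12,\eps/30)/\kappa$, and the corresponding triple. By \eqref{Decay}, $\|S^N-S^{N'}\|\le C|N-N'|/\min(N,N')$. It is therefore enough to find $L$ and $\delta$ such that every $(L,\delta)$-generic $w$ satisfies
\begin{equation}\label{Goal}
\limsup_{n\to\infty}\ \sup_{\rm systems}\|T_{w|n}-S^{\lfloor pn\rfloor}\|\le15\kappa\eta.
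\end{equation}

{\em Step 1: the error equation.}\enspace Let $\|x\|\le1$, and put
\[
x_s:=T_{w|k_s}x,\qquad c_s:=DS^sx,\qquad e_s:=x_s-S^sx-D^*\Psi_sc_s,\qquad\varphi_s:=De_s.
\]
By \eqref{VW}, $Dx_s=\varphi_s+G_sc_s+W_sc_s$. Since $x_{s+1}=x_s-D^*J_{b_{s+1}}Dx_s$, another use of \eqref{VW} gives $e_{s+1}=e_s-D^*\xi_s$, where
\[
\xi_s:=J_{b_{s+1}}(\varphi_s+W_sc_s)-\rho_s,\qquad\rho_s:=\Psi_{s+1}(c_s-c_{s+1})-V_sc_s.
\]
We have $\|e_s\|^2-\|e_{s+1}\|^2=2\bra{\xi_s}{\varphi_s}-[\xi_s]^2$ and $\varphi_s-\Gamma\xi_s=\varphi_{s+1}$. So Lemma~\ref{Perturb} gives
\[
\|e_s\|^2-\|e_{s+1}\|^2\ge\tfrac1{4\kappa}\big(\|\varphi_s\|^2-\|\varphi_{s+1}\|^2\big)-3|b_{s+1}|\,\|W_sc_s\|^2-4\kappa\|\rho_s\|^2.
\]
Sum this over $0\le s<N$. We have $\|\varphi_N\|^2\le\kappa\|e_N\|^2$ and, by Lemma~\ref{WordLem}(d), $\|e_0\|\le C_w\|Dx\|$. Using \eqref{Sums}, we get
\begin{equation}\label{Energy}
\tfrac34\|e_N\|^2\le8\kappa\sum_{0\le s<N}\bra{Q_sc_s}{c_s}+C_w\|Dx\|^2.
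\end{equation}

{\em Step 2: averaging.}\enspace Let $Y_s:=\sum_{0\le t<s}(Q_t-\EE Q)$, and let $\alpha>0$. The function $Q$ is a finite sum of fixed polynomials, each multiplied by a function to which Lemma~\ref{Averages} applies. Hence we can choose $L$ and $\delta$ so that $\|Y_s\|\le\alpha s$ in every model, for all $s\ge s_0(w)$. Summation by parts gives
\[
\sum_{s<N}\bra{(Q_s-\EE Q)c_s}{c_s}=\bra{Y_Nc_N}{c_N}+\sum_{s<N}\bra{Y_{s+1}(c_s-c_{s+1})}{c_s+c_{s+1}}.
\]
As $c_{s+1}=(I-\Gamma A)c_s$, the terms with index at most $s_0(w)$ contribute at most $C_w\|Dx\|^2$. The others contribute at most $C\alpha$, by \eqref{Sums}, \eqref{Decay} and the Cauchy--Schwarz inequality. Also $\sum_s\bra{(\EE Q)c_s}{c_s}\le16\kappa\eta^2$. If $\alpha$ is small enough, \eqref{Energy} now yields
\[
\tfrac34\|e_N\|^2\le129\kappa^2\eta^2+C_w\|Dx\|^2.
\]
Since $\|c_N\|^2\le C/N$, we obtain
\begin{equation}\label{Slow}
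\|(T_{w|k_N}-S^N)x\|\le14\kappa\eta+C_w\|Dx\|+CN^{-1/2}.
\end{equation}

{\em Step 3: removing $\|Dx\|$.}\enspace For $t>0$, put $x':=(I+tD^*D)^{-1}x$ and $c:=tDx'$. Then $x=x'+D^*c$, $\|x'\|\le1$, $\|Dx'\|\le t^{-1/2}$ and $\|c\|\le t^{1/2}$. Apply \eqref{Slow} to $x'$, and apply Lemma~\ref{Layer} and \eqref{Decay} to $D^*c$. Letting $N\to\infty$ and then $t\to\infty$, we get
\[
\limsup_{N\to\infty}\ \sup_{\rm systems}\|T_{w|k_N}-S^N\|\le14\kappa\eta.
\]

{\em Step 4: general $n$.}\enspace Let $k_N\le n<k_{N+1}$. The letters after position $k_N$ act as a contraction, and so, by Lemma~\ref{WordLem}(d),
\[
\|T_{w|n}-S^{\lfloor pn\rfloor}\|\le\|T_{w|k_N}-S^N\|+\sqrt{n-k_N}\,\|DS^N\|+\|S^N-S^{\lfloor pn\rfloor}\|.
\]
By \eqref{kN} and \eqref{Decay}, the upper limit of the last two terms is at most $C\sqrt\delta$. Decreasing $\delta$ if necessary, we obtain \eqref{Goal}.
\end{proof}

We are ready for the main theorem. Put
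\[
M_n:=\sum_{|u|=n}\mu(u)T_u,\qquad\Delta_n(w):=\sup_{\rm systems}\|T_{w|n}-M_n\|.
\]

\begin{theorem}\label{MainThm}
Let $\mu$ be ergodic, with $\mu(i)>0$ for every letter $i$. For each $\eps>0$, there are $L$ and $\delta>0$ such that $\limsup_n\Delta_n(w)\le\eps$ for every $(L,\delta)$-generic $w$. Consequently, $\Delta_n(w)\to0$ for every generic $w$. In particular, if $w$ is normal, then
\[
\sup_{\rm systems}\Big\|T_{w_n}\cdots T_{w_1}-\Big(\frac{T_1+\dots+T_m}m\Big)^n\Big\|\longrightarrow0.
\]
\end{theorem}

\begin{proof}
We have $\Delta_n(w)\le\int\sup_{\rm systems}\|T_{w|n}-T_{\omega|n}\|\,d\mu(\omega)$. The integrand is at most $2$ and depends only on $\omega|n$. Almost every $\omega$ is generic, so the first assertion follows from Lemma~\ref{Core} and Fatou's lemma. For the uniform product measure, $M_n=(\frac1m\sum_iT_i)^n$.
\end{proof}

Here is a consequence for linear convergence. Given a system, let $P$ be the projection onto the common fixed space of the $T_i$. The {\em gap} of the system is $\gamma:=1-\|\frac1m\sum_iT_i-P\|$. Thus the $n$th power of the average is at distance exactly $(1-\gamma)^n$ from $P$.

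\begin{corollary}\label{Rate}
Let $0<\eps<1$. There are a periodic sequence $w$ and $\gamma_0>0$, depending only on $m$ and $\eps$, such that every system with $0<\gamma\le\gamma_0$ satisfies
\[
\|T_{w|n}-P\|\le e^{2}\,e^{-(1-\eps)\gamma n}\qquad(n\ge1).
\]
The same bound holds for $(\EE\|T_{\omega|n}-P\|^2)^{1/2}$ when the letters of $\omega$ are independent and uniform.
\end{corollary}

\begin{proof}
Since $T_iP=PT_i=P$, we may restrict to $\ker P$. Let $w$ be a periodic de Bruijn sequence of order $L$, so that every word of length $L$ starts exactly once in each period of length $m^L$. If $L$ is large, Theorem~\ref{MainThm} gives $n_0\ge m^L$ such that $\Delta_n(w)\le\eps/8$ and $(\EE\Delta_n(\omega)^2)^{1/2}\le\eps/8$ for all $n\ge n_0$. Let $\gamma_0:=1/n_0$, and choose a multiple $q$ of $m^L$ with $1\le\gamma q\le2$. Then
\[
\|T_{w|q}\|\le e^{-\gamma q}+\eps/8\le(1+\eps)e^{-\gamma q}\le e^{-(1-\eps)\gamma q},
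\]
and the same holds for $(\EE\|T_{\omega|q}\|^2)^{1/2}$. Now split $n$ into blocks of length $q$, and use periodicity or independence.
\end{proof}

\section{The converse}\label{ConvSec}

Subword frequencies can be recovered from the products.

\begin{lemma}\label{Count}
Let $r\ge1$, let $e_0,\dots,e_r$ be the standard basis of $\RR^{r+1}$, and let $E$ be the projection onto the span of $e_0$ and $e_r$. Let $0<t\le1/2$, $0<\lambda\le1/8$, $h:=\sqrt{t/(n+1)}$ and $\Lambda:=hE+(I-E)$. Let $Z_1,\dots,Z_N$, where $N\le n+1$, be tridiagonal matrices of norm at most $4\lambda$, and put $K_k:=(1-h^2)E+\Lambda Z_k\Lambda$. Then
\[
\Big|\bra{K_N\cdots K_1e_0}{e_r}-h^2\sum_{s=0}^{N-r}\prod_{k=1}^r\bra{Z_{s+k}e_{k-1}}{e_k}\Big|\le3t^2+2t(4\lambda)^{r+1}.
\]
\end{lemma}

\begin{proof}
Expand the product, and insert $I=E+(I-E)$ between consecutive factors. Each nonzero term is made up of factors $(1-h^2)E$ and {\em excursions}
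\[
h^2EZ_{s+\ell}(I-E)\cdots(I-E)Z_{s+1}E\qquad(\ell\ge1).
\]
An excursion of length $\ell$ has norm at most $h^2(4\lambda)^\ell$. So the terms with $k$ excursions contribute at most $t^k$, and those with two or more contribute at most $2t^2$. Terms with no excursion, or with a single one of length less than $r$, contribute nothing. Those with a single one of length greater than $r$ contribute at most $2t(4\lambda)^{r+1}$. The remaining terms give the stated sum multiplied by $(1-h^2)^{N-r}$, and omitting this factor costs at most $t^2$.
\end{proof}

Products of projections do not change when a letter is repeated. We write $u^\flat$ for the word or sequence obtained from $u$ by collapsing each run of equal letters to one letter, and we call $u$ {\em reduced} if $u=u^\flat$. Let $\beta:=\mu\{\omega_0\ne\omega_1\}$, which is positive. Let $\mu^\flat$ be the law of the collapsed sequence, conditioned on $\omega_0\neq\omega_1$. By Kakutani's theorem, $\mu^\flat$ is ergodic. It also charges every letter. The ergodic theorem shows that $\mu$-almost every $w$ satisfies
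\begin{equation}\label{Reduced}
\#_v\big((w|n)^\flat\big)/n\to\beta\mu^\flat(v)\qquad\hbox{for every reduced word }v.
\end{equation}

\begin{theorem}\label{Converse}
Let $\mu$ be as in Theorem~\ref{MainThm}, and let $w\in[m]^{\mathbb N}$.
\par\noindent{\rm(a)}\enspace $\Delta_n(w)\to0$ if, and only if, $w$ is generic.
\par\noindent{\rm(b)}\enspace $\|T_{w|n}-M_n\|\to0$ uniformly over all systems of orthogonal projections if, and only if, \eqref{Reduced} holds.
\end{theorem}

\begin{proof}
(a)\enspace One implication is Theorem~\ref{MainThm}. For the other, fix $v=v_1\cdots v_r$. In the notation of Lemma~\ref{Count}, put
\[
Z^{(i)}:=\lambda\sum_{k:\,v_k=i}(e_{k-1}+e_k)(e_{k-1}+e_k)^{\mathsf T},\qquad T_i:=(1-h^2)E+\Lambda Z^{(i)}\Lambda.
\]
Then $0\le Z^{(i)}\le4\lambda I$ and $(1-h^2)E+\Lambda^2=I$, so this is a system. By Lemma~\ref{Count}, for every word $u$ of length $n$, the number $\bra{T_ue_0}{e_r}$ is within $3t^2+2t(4\lambda)^{r+1}$ of $h^2\lambda^r\#_v(u)$. If $\Delta_n(w)\to0$, it follows that
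\[
\limsup_{n\to\infty}\big|\#_v(w|n)/n-\mu(v)\big|\le6t\lambda^{-r}+4^{r+2}\lambda.
\]
Let $t\to0$, and then let $\lambda\to0$.

(b)\enspace If \eqref{Reduced} holds, then $w^\flat$ is generic for $\mu^\flat$ and $|(w|n)^\flat|/n\to\beta$. The same is true of almost every $\omega$. For projections, $T_u=T_{u^\flat}$. Thus Lemma~\ref{Core}, applied to $\mu^\flat$, shows that $\|T_{w|n}-T_{\omega|n}\|\to0$ uniformly, for almost every $\omega$. Integrate over $\omega$ as before.

Conversely, it is enough to prove \eqref{Reduced} for reduced words $v=v_0\cdots v_r$ with $r\ge1$, since single letters follow by summation. Let $Z$ be $\lambda$ times the adjacency matrix of the path $(v_0,0),(v_1,1),\dots,(v_r,r)$ on the vertex set $[m]\times\{0,\dots,r\}$. Regard it as an $m\times m$ matrix of tridiagonal blocks $Z_{ik}$. Then $\|Z\|\le2\lambda$, and $Z_{ii}=0$ because $v$ is reduced. The block matrix with entries
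\[
B_{ik}:=(1-h^2)E+\Lambda(\delta_{ik}I+Z_{ik})\Lambda
\]
is positive semidefinite, and $B_{ii}=I$. Hence $B_{ik}=U_i^*U_k$ for some isometries $U_i$ from $\RR^{r+1}$ into a Euclidean space. The operators $T_i:=U_iU_i^*$ are projections. If $|u|=n$ and $(1u1)^\flat=a_0\cdots a_N$, then
\[
U_1^*T_uU_1=B_{a_Na_{N-1}}\cdots B_{a_1a_0}.
\]
By Lemma~\ref{Count}, $\bra{T_uU_1e_0}{U_1e_r}$ is within $3t^2+2t(4\lambda)^{r+1}$ of $h^2\lambda^r\#_v((1u1)^\flat)$. This count differs from $\#_v(u^\flat)$ by at most $2$, and we finish as in (a).
\end{proof}

\section{Cycles of projections}\label{Cycles}

In this section, $\mu$ is the uniform product measure on $[m]^{\ZZ}$, $\EE$ is its expectation, $\theta$ is its shift, and $\Pi:=\Pi_{\omega_1}$. Let $\tau$ be the least $t$ such that $\omega_{1-t}\cdots\omega_0$ contains every letter. All moments of $\tau$ are finite. We first show that a stationary solution of \eqref{Steps} cannot anticipate the next letter.

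\begin{lemma}\label{Adapted}
Let $X$ be a separable model, and let $\phi$ be a measurable $X$-valued function with $\phi\circ\theta=\phi-\Gamma\Pi\phi$. Then $\phi$ agrees almost everywhere with a function of $(\omega_k)_{k\le0}$.
\end{lemma}

\begin{proof}
The projection of $\phi$ onto $\ker\Gamma$ is a constant $r$. Let $j:=\Pi\phi$, and let $j'_1,j'_2,\dots$ be the steps generated by $\omega_1\omega_2\cdots$ from $r$. Then $j\circ\theta^{k-1}-j'_k$ are the steps generated from $\phi-r$, which lies in the closure of $\Gamma X$. For every word $u$ and $a\in X$,
\[
\En_u(\Gamma a)=[a]^2-[a-J_u\Gamma a]^2\le[a]^2.
\]
Approximating $\phi(\omega)-r$ by vectors $\Gamma a$ and using Lemma~\ref{WordLem}(a,b), we get
\[
\frac1n\sum_{k\le n}\|j\circ\theta^{k-1}-j_k'\|^2\to0\qquad\hbox{almost everywhere.}
\]
Hence a subsequence of $j'_k\circ\theta^{1-k}$ tends to $j$ in probability. So $j$ is a function of $(\omega_k)_{k\le1}$. If $l\le0$ is the last index with $\omega_l=i$, then
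\[
\Pi_i\phi=j\circ\theta^{l-1}-\Pi_i\Gamma\sum_{l\le k\le0}j\circ\theta^{k-1},
\]
and the result follows.
\end{proof}

\begin{lemma}\label{Dual}
For each $\eta>0$, there is a local $\mathcal P$-valued function $\Psi$ such that the function
\[
V:=I-m\Pi+\Psi-(I-\Pi\Gamma)(\Psi\circ\theta)
\]
satisfies $\|\EE\,\tau^3V^*V\|\le\eta^2$ in every model.
\end{lemma}

\begin{proof}
Fix a model with a cyclic unit vector $c$. As $\psi$ ranges over the local $X$-valued functions, the functions
\[
\tau^{3/2}\big((I-m\Pi)c+\psi-(I-\Pi\Gamma)(\psi\circ\theta)\big)
\]
form an affine subspace of $L^2(X)$. Let $\zeta$ be the element of least norm in its closure. Then $\phi:=\tau^{3/2}\zeta$ is integrable. Varying $\psi$ gives $\phi\circ\theta=\phi-\Gamma\Pi\phi$. By Lemma~\ref{Adapted}, $\phi$ is independent of $\omega_1$. Since $\EE(I-m\Pi)=0$,
\[
\EE\|\zeta\|^2=\EE\bra\phi{(I-m\Pi)c}=0.
\]
Now approximate the values of $\psi$ by vectors in $\mathcal Pc$, and apply Lemma~\ref{Uniform}.
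\end{proof}

Let $C_1,\dots,C_m$ be nonempty closed affine subspaces of $H$, and let $P_i$ and $F$ be as in Section~\ref{Intro}. The {\em least squares residual} $r=(r_1,\dots,r_m)$ is the element of least norm in the closure of $\{(x-P_ix)_i:x\in H\}$. Thus $\|r\|^2=\inf F$, and $r_i=x-P_ix$ whenever $x$ minimizes $F$.

A {\em complete word of order $L$} is a concatenation, in any order, of the $m^L$ words $v12\cdots m$ with $|v|=L$.

\begin{theorem}\label{LS}
For each $\eps>0$, there is $L_0$, depending only on $m$ and $\eps$, with the following property. Let $u=u_1\cdots u_n$ be a complete word of order $L\ge L_0$. Let $(z_1,\dots,z_n)$ be a $u$-cycle for any nonempty closed affine subspaces $C_1,\dots,C_m$ of any Hilbert space, and put
\[
\bar z:=\frac1n\sum_{k}z_k,\qquad d_i:=\frac mn\sum_{k:\,u_k=i}(z_{k-1}-z_k).
\]
Then
\[
F(\bar z)+\sum_i\|d_i-r_i\|^2\le(1+\eps)\inf F.
\]
\end{theorem}

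\begin{proof}
Let $T_i$ be the projection onto the linear subspace parallel to $C_i$. We work in the model of this system. Put $\phi_k:=(z_k-P_iz_k)_i$, indices being taken modulo $n$. Then $\phi_k=Dz_k+c$, where $c:=(-P_i0)_i$. Since $\ker\Gamma=(DH)^\perp$, the projection of every $\phi_k$ onto $\ker\Gamma$ is $r$. The $\phi_k$ satisfy the recursion in \eqref{Steps}, with $z_{k-1}-z_k=D^*j_k$ and $\Pi_{u_k}\phi_k=0$.

Let bars denote averages over $k$. Then $m\bar\jmath=(d_i)_i$, and $\bar\jmath\in\ker\Gamma$ because the cycle closes. Also $F(\bar z)=\|\bar\phi\|^2$. Splitting along $\ker\Gamma$ gives
\begin{equation}\label{Split}
F(\bar z)-\inf F+\|r-m\bar\jmath\|^2=\|\bar\phi-m\bar\jmath\|^2.
\end{equation}
We shall estimate the right side.

By Lemma~\ref{WordLem}(a), $\sum_k\|j_k\|^2\le\En_u(\phi_0)=2n\bra{\bar\jmath}r$. Hence $\frac1n\sum_k\|j_k\|^2\le4\|r\|^2$. Let a subscript $k$ on a function on $[m]^{\ZZ}$ denote its value at the $k$th shift of the periodic extension of $u$. Every letter occurs among the $\tau_k$ letters ending at position $k$, and $\Pi_{u_l}\phi_l=0$. Therefore $\|\phi_k\|^2\le m\tau_k\sum_{0\le t<\tau_k}\|j_{k-t}\|^2$, and so
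\begin{equation}\label{Weighted}
\frac1n\sum_k\tau_k^{-3}\|\phi_k\|^2\le\frac mn\sum_k\sum_{t\ge0}\frac{\|j_{k-t}\|^2}{(t+1)^2}\le8m\|r\|^2.
\end{equation}

Take $\Psi$ and $V$ from Lemma~\ref{Dual}, with $16m\eta^2=\eps$. For windows of a fixed length, all but a proportion $O(1/L)$ lie inside one of the words $v$, and these are uniformly distributed. Next, a window of length $t>2m$ that misses a letter cannot contain $12\cdots m$. So it contains $t-2m$ consecutive letters of a single $v$. The proportion of $k$ with $\tau_k>t$ is therefore at most $m(1-1/m)^{t-2m}$. It follows that, as $L\to\infty$, $\frac1n\sum_k\tau_k^3V_k^*V_k\to\EE\,\tau^3V^*V$ in norm, uniformly over complete words and models. Choose $L_0$ so that this average has norm at most $2\eta^2$ for $L\ge L_0$.

For $h\in X$,
\[
\bra{\phi_k}{V_kh}=\bra{\phi_k-mj_{k+1}}h+\bra{\phi_k}{\Psi_kh}-\bra{\phi_{k+1}}{\Psi_{k+1}h}.
\]
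The last two terms cancel on summing over the cycle. By \eqref{Weighted} and the Cauchy--Schwarz inequality,
\[
\bra{\bar\phi-m\bar\jmath}h^2=\Big(\frac1n\sum_k\bra{\phi_k}{V_kh}\Big)^2\le8m\|r\|^2\cdot2\eta^2\|h\|^2=\eps\|r\|^2\|h\|^2.
\]
The result now follows from \eqref{Split}.
\end{proof}

\end{document}
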